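\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}

\begin{document}
\title{The optimal concentration inequality given higher moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textsc{Abstract}:

We determine asymptotically the best possible bound on the tail of a sum of $n$ independent random variables on $[0,1]$ whose first $p$ moments are known. The error of our formula corresponds to a shift of $o(1)$ in the threshold of the unnormalized sum. For every $p\geq4$ and almost every moment vector, the formula holds uniformly from the central limit range to large deviations. Up to order $n^{1/2-1/p}$ standard deviations, the worst-case summands approach lattice laws rather than the classical principal representation of the moments. For large deviations the principal representation is optimal up to a factor $1+n^{-1+1/\lceil p/2\rceil+o(1)}$, and this exponent is exact for $p\geq5$. We also show that $p$ moments of a density that is bounded above and below determine the distribution function of the sum up to an error of exact order $1/(pn)+1/(p^2\sqrt n)$, for all $n$ and all $p\geq3$.

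\section{Introduction}

A concentration inequality turns partial information on independent random variables into a bound on the tail of their sum. For bounded variables, \cite{H63} uses the means and \cite{B62} also uses the variances. \cite{L20} gives closed-form bounds that use the first $p$ moments for any $p$, and notes that these bounds are not optimal. This leaves open what the information is really worth. The smallest valid bound is
\[
U_n(t)=\sup\PP(X_1+\dots+X_n\geq t),
\]
where the supremum is over independent random variables on $[0,1]$ with $\E X_i^j=m_j$ for $j=1,\dots,p$.

For $n=1$ this is the problem of Chebyshev, Markov and Stieltjes (see \cite{KS66}). For general $n$, \cite{H55} showed that laws with $p+1$ atoms suffice. One law with the given moments, the upper principal representation $\mu^*$, maximizes the moment-generating function, and it determines the exponential rate of $U_n$ \citep{PM06}. The factor that is missing from exponential bounds was studied by \cite{T95} and \cite{FGL12}. \cite{B04} and \cite{BJ08} compare the sum with a sum of two-valued variables, using up to four moments and losing a constant factor. The bounds of \cite{AM22} are exact to first order in the central limit range. To our knowledge, the asymptotic value of $U_n$ for large deviations, its second-order term in the central limit range, and the form of the extremal laws were not known for general $p$.\footnote{For a fixed law, the effect of a lattice on the tail was found by \cite{E45} and \cite{BR60}. The closest extremal results concern the Berry--Esseen constant, where the constraint is on third absolute moments; see \cite{E56}, \cite{C02} and \cite{HC26}. Diophantine effects for a fixed discrete law appear in \cite{Bo18} and \cite{DF23}.}

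In this paper we answer these three questions. For $p\geq4$ and almost every moment vector we prove that
\[
U_n(t)=e^{-I}\left(R+\frac{\Psi(s)+o(1)}{v}\right),\qquad
\Psi(s)=\max_\mu\left(\frac{h(\mu)}2-s\Delta(\mu)\right),
\]
uniformly for $nm_1<t\leq\tau n$ and any fixed $\tau<1$ (see Theorem \ref{T1}). Here $e^{-I}$ is the optimal Chernoff bound, and $R$, $v$ and $s$ are explicit. The maximum is over single laws $\mu$ with the given moments, $h(\mu)$ is the lattice span of $\mu$, and $\Delta(\mu)$ is the amount by which its moment of order $p+1$ falls short of the largest possible value.

The formula shows a transition. At $z$ standard deviations, $s$ has order $z^pn^{1-p/2}$. For $z\ll n^{1/2-1/p}$ the worst case lives on the coarsest lattice that the moments allow. For larger $z$ it trades span against the next moment and approaches $\mu^*$. Lattice laws keep a small advantage even for large deviations, and we find its exact exponent, which is governed by rational approximation of the atoms of $\mu^*$ (see Theorem \ref{T2}). Finally, we let $p$ vary. For the moments of a density that is bounded above and below, we find the order of the gap between the best upper and lower bounds for all $n$ and $p$ (see Theorem \ref{T3}).

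The proofs combine exponential tilting with an extremal band-limited majorant of \cite{GV81}. The majorant shows that summands with different laws cannot gain more than a lattice does. For the matching lower bounds we deform lattice laws without changing their moments.

\section{Main results}

Section \ref{S1} gives the formula for the optimal bound. Section \ref{S2} treats the range beyond the transition, and Section \ref{S3} treats the dependence on the number of moments. We begin with notation.

Fix $p\geq3$ and a vector $m=(m_1,\dots,m_p)$ in the interior of the set of moment vectors of laws on $[0,1]$. (A boundary vector determines the law.) Let $\M$ be the weakly compact set of laws with these moments. Their variance and third central moment are denoted by $\sigma^2$ and $\kappa_3$. A sum of $n$ independent variables with laws in $\M$ is called \emph{admissible}. The laws need not be equal.

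The \emph{span} $h(\mu)\leq1$ of $\mu\in\M$ is the largest $h$ such that $\mu$ is concentrated on a set $a+h\Z$. We put $h(\mu)=0$ if there is no such $h$, and otherwise call $\mu$ a \emph{lattice law}.

We use two classical members of $\M$ \citep{KS66}. The \emph{upper principal representation} $\mu^*$ has $\lfloor p/2\rfloor$ atoms in $(0,1)$, an atom at $1$, and an atom at $0$ if and only if $p$ is odd. Its atoms are denoted by $x_1<\dots<x_k=1$, and $S_n^*$ is the sum of $n$ independent variables with law $\mu^*$. For odd $p$, the \emph{Gauss law} is the unique law in $\M$ that has $(p+1)/2$ atoms, all in $(0,1)$. Define
\[
\Delta(\mu)=\int x^{p+1}d\mu^*-\int x^{p+1}d\mu\geq0,\qquad K(\theta)=\log\int e^{\theta x}d\mu^*(x).
\]

Fix $\tau\in(m_1,1)$. For $t\in(nm_1,\tau n]$ let $\theta>0$ solve $nK'(\theta)=t$, and set
\[
I=\theta t-nK(\theta),\quad u=\theta\sqrt{nK''(\theta)},\quad v=\sqrt{2\pi nK''(\theta)},\quad s=\frac{n\theta^p}{(p+1)!}.
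\]
With $\Phi$ the standard normal distribution function and $B(u)=e^{u^2/2}(1-\Phi(u))$, let
\[
R=B(u)+\frac{K'''(\theta)}{6\sqrt n\,K''(\theta)^{3/2}}\left(\frac{u^2-1}{\sqrt{2\pi}}-u^3B(u)\right).
\]
The expression $e^{-I}R$ is the classical Esscher approximation to the tail of $S_n^*$ (see \cite{J95}). We define the \emph{excess} $g_n(t)$ by
\begin{equation}\label{excess}
U_n(t)=e^{-I}\left(R+\frac{g_n(t)}v\right).
\end{equation}
The derivative of $e^{-I}R$ in $t$ is $-(1+o(1))e^{-I}/v$, so the excess is measured in units of the threshold.

\subsection{The optimal bound}\label{S1}

Define
\begin{equation}\label{Psi}
\Psi(s)=\max_{\mu\in\M}\left(\frac{h(\mu)}2-s\Delta(\mu)\right)\quad(0\leq s<\infty),\qquad\Psi(\infty)=\frac{h(\mu^*)}2.
\end{equation}
In particular $\Psi(0)=h_{\max}/2$, where $h_{\max}$ is the largest span in $\M$. On a given lattice, minimizing $\Delta$ is a finite linear program. Thus (\ref{Psi}) is a search over the two parameters of the lattice, and its size does not depend on $n$.

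\begin{theorem}\label{T1}
Let $t=t_n\in(nm_1,\tau n]$ and let $n\to\infty$. Assume that $h(\mu^*)=0$ or that $t/n\to m_1$.

(i) We have $g_n(t)\leq\Psi(s)+o(1)$.

(ii) If $p$ is odd and the Gauss law has span $h>0$ and an atom $a$, assume also that $t\in na+h\Z$. Then
\[
g_n(t)=\Psi(s)+o(1).
\]
This value is attained by identically distributed summands.

(iii) $\Psi$ is positive on $[0,\infty)$, so all maximizers in (\ref{Psi}) are lattice laws. Suppose that $s\to s_\infty<\infty$, and that a sequence of admissible sums has tail $e^{-I}(R+(\Psi(s_\infty)+o(1))/v)$ at $t$. Then every neighborhood of the set of maximizers for $s_\infty$ contains the laws of all but $o(n)$ of the summands.
\end{theorem}

\begin{remark}\label{R1}
(i) Each of $\mu^*$ and the Gauss law is described by $p$ free positions and weights, and $m$ is a polynomial function of these parameters. When there are at least three atoms, the parameters of lattice laws form a null set. Hence, for $p\geq4$ and almost every $m$, part (ii) applies to every sequence $t_n$. That is, it holds uniformly on $(nm_1,\tau n]$.

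(ii) For even $p$ and $t-nm_1=o(n)$ there is no exceptional $m$. For $p=3$ the Gauss law has two atoms. In that case we prove equality in the upper bound only along a progression of thresholds with step at most $1$.
\end{remark}

\textbf{The approach.} We tilt every admissible sum by the same $\theta$. The loss in the moment-generating function lowers the excess by about $s$ times the average of $\Delta$ over the summands. The only possible gain comes from the jump of the indicator function at $t$. If the characteristic function of the sum is negligible at frequencies between $1$ and $2\pi/h$, the Graham--Vaaler majorant limits this gain to $h/2$. A lattice sum gains $h/2$ only when $t$ is a lattice point. To arrange this we move the atoms by $O(1/n)$ while keeping all $p$ moments fixed. This translates the lattice of the sum by a prescribed amount and blurs it by only $O(n^{-1/2})$.

\textbf{The central limit range.} Here $s\to0$ and the formula simplifies.

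\begin{corollary}\label{C1}
Suppose that $p$ is even or that the Gauss law is not a lattice law. Uniformly for $z$ in compact subsets of $(0,\infty)$,
\[
U_n(nm_1+z\sigma\sqrt n)=1-\Phi(z)+\frac{\Phi'(z)}{\sigma\sqrt n}\left(\frac{\kappa_3(z^2-1)}{6\sigma^2}+\frac{h_{\max}}2+o(1)\right).
\]
\end{corollary}

At this order, the moments beyond the third matter only because they rule out coarse lattices.

\textbf{A Chebyshev--Markov--Stieltjes theorem for sums.} For one variable, the uncertainty in the distribution function equals the largest possible atom. The same holds asymptotically for sums. With suprema over admissible sums $S,S'$ and real $t$, let
\[
D_n=\sup|\PP(S\geq t)-\PP(S'\geq t)|,\qquad A_n=\sup\PP(S=t).
\]

\begin{corollary}\label{C2}
For every $p\geq3$ and every interior $m$ we have $A_n\leq D_n$ and
\[
\lim_{n\to\infty}\sqrt n\,D_n=\lim_{n\to\infty}\sqrt n\,A_n=\frac{h_{\max}}{\sigma\sqrt{2\pi}}.
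\]
\end{corollary}

\textbf{Examples.} We revisit the two settings considered by \cite{L20}.

\begin{example}
(Four moments of the uniform law). Every law in $\M$ has at least three atoms, so a law with span above $1/3$ has exactly three equally spaced atoms. In the coordinate $y=2x-1$, three atoms must be the zeros of $y^3-3y/5+a(y^2-1/3)$ for some $a$. These are equally spaced only if $a=0$ or $a^2=9/5$, and in the second case one lies outside $[-1,1]$. The case $a=0$ is the three-point Gaussian quadrature rule. Hence $h_{\max}=\sqrt{15}/10$ and
\[
U_n\left(\frac n2+z\sqrt{\frac n{12}}\right)=1-\Phi(z)+\left(\frac3{2\sqrt5}+o(1)\right)\frac{\Phi'(z)}{\sqrt n}.
\]
\end{example}

\begin{example}
(Confidence bounds). Let $\alpha<1/2$ and $z=\Phi^{-1}(1-\alpha)$. Under the assumption of Corollary \ref{C1}, the smallest margin that the error of the sample mean exceeds with probability at most $\alpha$, for all admissible sums, is
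\[
\frac{z\sigma}{\sqrt n}+\frac1n\left(\frac{\kappa_3(z^2-1)}{6\sigma^2}+\frac{h_{\max}}2\right)+o\left(\frac1n\right).
\]
\end{example}

\subsection{Large deviations}\label{S2}

Theorem \ref{T1} gives a comparison with the principal representation that loses no constant factor.

\begin{corollary}\label{C3}
If $h(\mu^*)=0$, then $U_n(t)=(1+o(1))\,\PP(S_n^*\geq t)$ uniformly for $t\in(nm_1,\tau n]$.
\end{corollary}

We now find the size of the remaining excess. Put $\alpha_j=(x_j-x_1)/(1-x_1)$, and let $d+1$ be the dimension of the span of $\alpha_1,\dots,\alpha_k$ over the rationals. Write $\|y\|$ for the distance from $y$ to $\Z$. We call $m$ \emph{Diophantine} if $d\geq1$ and, for every $\varepsilon>0$, there is $c_\varepsilon>0$ with
\begin{equation}\label{dio}
\max_j\|q\alpha_j\|\geq c_\varepsilon q^{-1/d-\varepsilon}\quad\text{for all integers }q\geq1.
\end{equation}
By the Borel--Cantelli lemma and the parametrization in Remark \ref{R1}, almost every $m$ is Diophantine with $d=k-2=\lceil p/2\rceil-1$. If the moments are algebraic numbers, then so are the $x_j$. In that case (\ref{dio}) holds whenever $h(\mu^*)=0$, by the theorem of \cite{S70} on simultaneous approximation.

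\begin{theorem}\label{T2}
Suppose that $m$ is Diophantine and let $\gamma=d/(d+1)$.

(i) For every $\varepsilon>0$ there is $s_0$ such that
\[
s^{-\gamma-\varepsilon}\leq g_n(t)\leq s^{-\gamma+\varepsilon}
\]
whenever $t\in(nm_1,\tau n]$ and $s\geq s_0$. The lower bound is attained by identically distributed lattice variables.

(ii) If $d\geq2$ and $t/n$ stays in a compact subset of $(m_1,1)$, then
\[
\frac{U_n(t)}{\PP(S_n^*\geq t)}=1+n^{-\gamma+o(1)}.
\]
If $d=1$, the ratio is at most $1+n^{-1/2+o(1)}$.
\end{theorem}

For almost every $m$ the exponent is $\gamma=1-1/\lceil p/2\rceil$. For $p\geq5$ and such $m$, the principal representation is therefore asymptotically optimal in the large deviation range, but it is not an exact maximizer for any large $n$.

\subsection{The dependence on the number of moments}\label{S3}

The next result is non-asymptotic.

\begin{theorem}\label{T3}
Let $m$ consist of the first $p$ moments of a density $w$ on $[0,1]$ with $1/\Lambda\leq w\leq\Lambda$. There are $c,C>0$ that depend only on $\Lambda$ such that, for all $n\geq1$ and $p\geq3$,
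\[
c\left(\frac1{pn}+\frac1{p^2\sqrt n}\right)\leq A_n\leq D_n\leq C\left(\frac1{pn}+\frac1{p^2\sqrt n}\right).
\]
\end{theorem}

In units of the threshold, the uncertainty has order $1/(p\min(\sqrt n,p))$. It decreases as summands are added, until $n$ reaches $p^2$. The reason is that the moments resolve a law more finely near the ends of the interval, and a single summand that falls there can break a coarse lattice. The limiting order $p^{-2}$ agrees with the classical fact that positive quadrature rules on equally spaced points need order $p^2$ nodes \citep{W70}.

\section{Conclusions}

We reduce the asymptotic computation of the optimal tail bound given $p$ moments to a maximization over one lattice law (Theorem \ref{T1}). We find how much this bound exceeds the tail of the principal representation (Theorem \ref{T2}) and how the remaining uncertainty depends on $n$ and $p$ (Theorem \ref{T3}). Our results assume common moments, and the errors in Theorems \ref{T1} and \ref{T2} are not explicit. We do not treat $t/n\to1$ or the lattice cases excluded in Theorem \ref{T1}.

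\section{Proofs}

\subsection{Proofs of the results in Section \ref{S1}}

In this subsection and the next, $n$ is large, and constants depend only on $m$, $\tau$ and any fixed $\varepsilon$. Note that $\theta$ is bounded. For $\mu\in\M$ let
\[
\varphi_\mu(\omega)=\int e^{(\theta+i\omega)x}d\mu\Big/\int e^{\theta x}d\mu
\]
be the characteristic function of the tilted law. For $\omega\neq0$, we have $|\varphi_\mu(\omega)|=1$ if and only if $\mu$ is concentrated on a coset of $(2\pi/\omega)\Z$. In particular the span is upper semicontinuous on $\M$. The tilted variances are bounded below, so
\begin{equation}\label{gauss}
|\varphi_\mu(\omega)|\leq e^{-c\omega^2}\quad\text{for }|\omega|\leq1.
\end{equation}
We use three lemmas. The first is Markov's interpolation argument.

\begin{lemma}\label{L1}
For $\mu\in\M$ and a smooth complex function $F$ on $[0,1]$,
\[
\left|\int F\,d(\mu^*-\mu)\right|\leq C\Delta(\mu)\min\left(\|F^{(p+1)}\|_\infty,\|F\|_{C^2}\right).
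\]
The difference $K(\theta)-\log\int e^{\theta x}d\mu$ lies between $e^{-\theta}$ and $e^\theta$ times $\Delta(\mu)\theta^{p+1}/(p+1)!$. Also, $\Delta(\mu)=0$ only for $\mu=\mu^*$.
\end{lemma}

\begin{proof}
List the interior atoms of $\mu^*$ twice and the endpoint atoms once. This gives $p+1$ nodes. Let $-Q$ be the monic polynomial with these zeros, so that $Q\geq0$ on $[0,1]$. Let $H$ be the Hermite interpolant of $F$ at the nodes, of degree at most $p$. Then
\[
\int F\,d(\mu^*-\mu)=\int(H-F)\,d\mu,
\]
and $(H-F)/Q$ is an average of values of $F^{(p+1)}/(p+1)!$. Taking $F=x^{p+1}$ gives $\Delta(\mu)=\int Q\,d\mu$, and the first bound follows. The zeros of $Q$ have order at most two and $\|H\|_{C^2}\leq C\|F\|_{C^2}$. Hence $|H-F|\leq C\|F\|_{C^2}Q$, which gives the second bound. For the claim on $K$, take $F=e^{\theta x}$ and note that both integrals lie in $[1,e^\theta]$. If $\Delta(\mu)=0$, then $\mu$ is concentrated on the $x_j$, and the moments determine its weights.
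\end{proof}

It follows that the maximum in (\ref{Psi}) is attained and that $\Psi$ is continuous on $[0,\infty]$.

Put $f(y)=e^{-\theta y}1_{\{y\geq0\}}$. For a characteristic function $\varphi$ define
\[
L(\varphi)=\frac1{2\pi}\int_{-1}^1\frac{\varphi(\omega)}{\theta+i\omega}\,d\omega,\qquad N(\varphi)=\frac1{2\pi}\int_{-1}^1\varphi(\omega)\,d\omega.
\]
The next lemma is a tilted form of the smoothing method of \cite{P72}.

\begin{lemma}\label{L2}
Let $Z$ have characteristic function $\varphi$ with $|\varphi(\omega)|\leq e^{-cn\omega^2}$ on $[-1,1]$. Let $1/n\leq h\leq2$ and $r_h=\theta h^2+hn^{-1/4}+1/n$.

(i) If $|\varphi(\omega)|\leq n^{-3}$ for $1\leq|\omega|\leq2\pi/h$, then $|\E f(Z)-L(\varphi)|\leq\frac h2|N(\varphi)|+O(r_h/\sqrt n)$.

(ii) If $Z\in h\Z$ and $|\varphi(\omega)|\leq n^{-3}$ for $1\leq|\omega|\leq\pi/h$, then $\E f(Z)=L(\varphi)+\frac h2N(\varphi)+O(r_h/\sqrt n)$.
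\end{lemma}

\begin{proof}
(i) For $\lambda>0$, the majorant of \cite{GV81} is
\[
F_\lambda(x)=\frac{\sin^2\pi x}{\pi^2}\sum_{j\geq0}e^{-\lambda j}\left(\frac1{(x-j)^2}-\frac\lambda{x-j}+\frac\lambda x\right).
\]
It is integrable with integral $1/(1-e^{-\lambda})$, its Fourier transform vanishes outside $[-2\pi,2\pi]$, and $F_\lambda(0)=1$. With $b(y)=y/(1-e^{-y})$ we have, for $x\neq0$,
\[
F_\lambda(x)-e^{-\lambda x}1_{\{x\geq0\}}=\frac{\sin^2\pi x}{\pi^2}\int_0^\infty e^{-|x|y}\,|b(\lambda-y\operatorname{sgn}x)-b(\lambda)|\,dy.
\]
For $x<0$ this follows by expanding $b$ in a geometric series. For $x>0$ it follows by analytic continuation, using $\int_{\mathbb R}e^{xy}b(y)\,dy=\pi^2/\sin^2\pi x$ for $-1<x<0$. Since $0\leq b'\leq1$, the difference lies between $0$ and $J(x)=(\sin\pi x/\pi x)^2$.

Write $F_{\theta h}(y/h)=f(y)+E_+(y)$ and $E_-(y)=E_+(y)-J(y/h)$. Then $E_-\leq0\leq E_+$ and $|E_\pm(y)|\leq\min(1,h^2/y^2)$. Therefore
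\[
\widehat E_\pm(\omega)=\pm h/2+O(\theta h^2+h|\omega|^{1/2}),\qquad|\widehat E_\pm|\leq C.
\]
The functions $f+E_\pm$ have spectrum in $[-2\pi/h,2\pi/h]$, so
\[
\E(f+E_\pm)(Z)=\frac1{2\pi}\int_{|\omega|\leq2\pi/h}\left(\frac1{\theta+i\omega}+\widehat E_\pm(\omega)\right)\varphi(\omega)\,d\omega.
\]
The range $|\omega|\geq1$ contributes $O(n^{-2})$, and the claim follows.

(ii) Fourier inversion on the lattice gives
\[
\E f(Z)=\frac1{2\pi}\int_{|\omega|\leq\pi/h}\frac h{1-e^{-(\theta+i\omega)h}}\,\varphi(\omega)\,d\omega.
\]
The kernel is bounded for $|\omega|\geq1$. For $|\omega|\leq1$ it equals $1/(\theta+i\omega)+h/2+O((\theta+|\omega|)h^2)$.
\end{proof}

\begin{lemma}\label{L3}
There is $c_0>0$ with the following property. Let $0<h,\kappa\leq c_0$ and $0\leq\eta\leq c_0\kappa h$. Let $y_1,\dots,y_k\in[0,1]$ lie in one coset of $h\Z$. Suppose that $|y_j-x_j|\leq\kappa h$ for interior atoms and $|y_j-x_j|\leq\eta$ for endpoint atoms. Then some $\mu\in\M$ is concentrated on this coset and satisfies
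\[
\Delta(\mu)\leq C(\kappa h^2+\eta),\qquad\mu\{y_j\}\geq c,\qquad\mu\{y_j+h\}\geq c\kappa
\]
for every interior atom $x_j$.
\end{lemma}

\begin{proof}
Move each endpoint atom of $\mu^*$ to $y_j$. From each interior atom send the fractions $2\kappa\pm(x_j-y_j)/(2h)$ to $y_j\pm h$, and the rest to $y_j$. This preserves the mean of that atom. Hence the moments of order at most $p+1$ change by $O(\kappa h^2+\eta)$.

We restore the moments of order $0,\dots,p$ by adding a combination of the measures $\delta_{y_j}$ and, for interior atoms, $(\delta_{y_j+h}-\delta_{y_j})/h$. For small $c_0$ the matrix of this system is close to a fixed confluent Vandermonde matrix, so the coefficients are $O(\kappa h^2+\eta)$. The masses change by $O(\kappa h+\eta/h)=O(c_0\kappa)$, and they keep the stated lower bounds if $c_0$ is small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Let $S$ be an admissible sum with laws $\mu_1,\dots,\mu_n$. Define $g(S)$ as in (\ref{excess}) with $\PP(S\geq t)$ in place of $U_n(t)$, so that $g_n(t)=\sup_Sg(S)$. Put
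\[
\xi=\frac sn\sum_i\Delta(\mu_i),\qquad\delta=\sum_i\left(K(\theta)-\log\int e^{\theta x}d\mu_i\right).
\]
Lemma \ref{L1} gives $e^{-\theta}\theta\xi\leq\delta\leq e^\theta\theta\xi$. Let $Z$ be the sum of independent variables with the tilted laws, minus $t$, and let $\varphi$ be its characteristic function. Then $\PP(S\geq t)=e^{-I-\delta}\E f(Z)$, that is,
\begin{equation}\label{main}
g(S)=e^{-\delta}v(\E f(Z)-R)-(1-e^{-\delta})vR.
\end{equation}
We note that $\xi\leq Cs$ and $u\geq cs^{1/p}n^{1/2-1/p}$. The proof has five steps.

\textbf{Step 1.} Uniformly in $S$ and $t$,
\[
v(L(\varphi)-R)=O\left(\frac1{n\theta+\sqrt n}+\zeta\right),\qquad vN(\varphi)=1+O(n^{-1/2}+\zeta),
\]
where $\zeta=o(1+\xi)$, and $\zeta=o(1)\xi$ if $s\geq1$. Moreover $0<\theta vR\leq1+o(1)$, and $\theta vR\to1$ if $u\to\infty$.

\textbf{Proof of Step 1.} Apply Lemma \ref{L1} to $F(x)=e^{\theta x}(e^{i\omega x}-\varphi_{\mu^*}(\omega))$. For $|\omega|\leq1$ this gives
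\[
|\varphi_\mu(\omega)-\varphi_{\mu^*}(\omega)|\leq C\Delta(\mu)|\omega|(\theta+|\omega|)^p.
\]
Let $\varphi^*$ be the function $\varphi$ for $S_n^*$. Telescoping and (\ref{gauss}) yield
\[
|\varphi(\omega)-\varphi^*(\omega)|\leq C|\omega|(\theta+|\omega|)^pe^{-cn\omega^2}\sum_i\Delta(\mu_i).
\]
Thus replacing $\varphi$ by $\varphi^*$ changes $vL$ and $vN$ by $O(\zeta)$, where
\[
\zeta=n^{-1/2}(\theta+n^{-1/2})^{p-1}\sum_i\Delta(\mu_i).
\]
If $u\geq\log n$, which holds when $s\geq1$, then $\zeta\leq C\xi/u$. Otherwise $\zeta\leq C(\log n)^{p-1}n^{1-p/2}\to0$.

The law with characteristic function $\varphi^*$ is centered. On $[-1,1]$ the usual Taylor expansion gives
\[
\varphi^*(\omega)=e^{-nK''\omega^2/2}\left(1+\frac{nK'''(i\omega)^3}6\right)+O\left((n\omega^4+n^2\omega^6)e^{-cn\omega^2}\right).
\]
The integral of the main term over $\mathbb R$ against $1/(2\pi(\theta+i\omega))$ is $R$, and its integral against $1/(2\pi)$ is $1/v$. Integrating the error, with $|\theta+i\omega|\geq\max(\theta,|\omega|)$, proves the two estimates. The same integral shows that $R=B(u)(1+O(n^{-1/2}))$, since $B(u)$ has order $1/(1+u)$. Finally, $\theta vB(u)=\sqrt{2\pi}\,uB(u)$ is at most $1$ and tends to $1$ as $u\to\infty$.

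\textbf{Step 2.} (a) There is $\xi_0$ such that $g(S)\leq0$ whenever $\xi\geq\xi_0$. (b) If $\theta\to0$ and $\xi\to\xi_\infty<\infty$, then $\delta\to0$ and $(1-e^{-\delta})vR\to\xi_\infty$.

\textbf{Proof of Step 2.} All spans are at most $1$. By compactness, $|\varphi_\mu|\leq1-c$ on $[1,\pi]$, so Lemma \ref{L2}(i) always applies with $h=2$. If $\xi_0$ is large and $\xi\geq\xi_0$, then $s\geq1$ and $\theta vR\geq1/2$. Step 1 gives
\[
v\E f(Z)\leq vR+C+o(1)\xi\leq vR(1+\delta)\leq vRe^\delta,
\]
which proves (a). Part (b) follows from Step 1, because $\xi_\infty>0$ forces $u\to\infty$.

\textbf{Step 3.} Parts (i) and (iii) hold.

\textbf{Proof of Step 3.} Take any sequence of admissible sums. Since $\Psi\geq0$, we may assume by Step 2(a) that $\xi<\xi_0$. Pass to a subsequence along which $s\to s_\infty\in[0,\infty]$, $\xi\to\xi_\infty$, and the empirical measures of $\mu_1,\dots,\mu_n$ converge to a law $\Pi$ on $\M$.

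Let $h_0$ be the essential infimum of the span under $\Pi$, and fix $h\in(h_0,2]$. The function $\int(1-|\varphi_\mu(\omega)|)\,d\Pi(\mu)$ is positive for $1\leq|\omega|\leq2\pi/h$. The integrand is jointly continuous in $(\mu,\theta,\omega)$ on a compact set. Hence the corresponding empirical averages are bounded below for large $n$, and $\varphi$ is exponentially small on this range. Lemma \ref{L2}(i) and Step 1 give
\begin{equation}\label{two}
v|\E f(Z)-R|\leq h/2+O(\theta h^2)+o(1).
\end{equation}

If $s_\infty<\infty$, then $\theta\to0$ and $\xi_\infty=s_\infty\int\Delta\,d\Pi$. Letting $h\downarrow h_0$ and using (\ref{main}) and Step 2(b), we get
\begin{equation}\label{chain}
\limsup g(S)\leq\frac{h_0}2-\xi_\infty\leq\int\left(\frac{h(\mu)}2-s_\infty\Delta(\mu)\right)d\Pi(\mu)\leq\Psi(s_\infty).
\end{equation}
If $s_\infty=\infty$, then $\Pi$ is the point mass at $\mu^*$ and $h_0=h(\mu^*)$. By assumption $h_0=0$ or $\theta\to0$. So (\ref{main}) and (\ref{two}) give $\limsup g(S)\leq\Psi(\infty)$. This proves (i).

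By Dirichlet's theorem there are arbitrarily large $q$ with $\max_j\|q\alpha_j\|\leq c_0$. Apply Lemma \ref{L3} to the lattice $x_1+h\Z$ with $h=(1-x_1)/q$, $\kappa=c_0$ and $\eta=0$. It gives $\Psi(s)\geq h/2-Csh^2$, which is positive for large $q$. For a sequence as in (iii), equality holds throughout (\ref{chain}). Every limit $\Pi$ is then concentrated on the maximizers, which proves (iii).

\textbf{Step 4.} Let $\mu=\sum_{i=1}^\ell w_i\delta_{a_i}\in\M$, with $a_1<\dots<a_\ell$ and positive weights, and suppose that $\mu$ is not the Gauss law. There is a smooth curve $\mu_\varepsilon=\sum_iw_i(\varepsilon)\delta_{a_i(\varepsilon)}$ in $\M$, defined for small $\varepsilon\geq0$, with $\mu_0=\mu$ and $\sum_iw_ia_i'(0)\neq0$.

\textbf{Proof of Step 4.} Let $r$ be the number of atoms in $(0,1)$. Then $\ell+r\geq p+1$. Otherwise a nonzero polynomial of degree at most $p$ would be nonnegative on $[0,1]$ and vanish on the support, and $m$ would be a boundary point.

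By reflection we may assume that $a_1=0$ or that no atom is an endpoint. In the latter case $2\ell\geq p+2$, because $\mu$ is not the Gauss law. Put $j=\max(p+1-\ell,0)$. In both cases the atoms $a_2,\dots,a_{j+1}$ exist and are interior.

Set $a_1(\varepsilon)=a_1+\varepsilon$. Solve the $p+1$ moment equations for $\min(\ell,p+1)$ weights and the positions $a_2,\dots,a_{j+1}$, keeping the rest fixed. The implicit function theorem applies, since the Jacobian is a confluent Vandermonde matrix with some columns multiplied by weights.

If $j=0$, the sum in question equals $w_1$. If $j\geq1$, let $P$ be the polynomial of degree at most $p$ that vanishes at all atoms and has derivative $1$ at $a_2,\dots,a_{j+1}$. Differentiating $\int P\,d\mu_\varepsilon=0$ gives
\[
\sum_iw_ia_i'(0)=w_1(1-P'(a_1)).
\]
If $P'(a_1)>0$, then $P$ has a further zero in each of the first $j$ gaps between atoms. It then has $\ell+j=p+1$ zeros, which is impossible. So the sum is at least $w_1$.

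\textbf{Step 5.} Part (ii) holds.

\textbf{Proof of Step 5.} Pass to a subsequence with $s\to s_\infty$. If $s_\infty=\infty$ and $h(\mu^*)=0$, then (\ref{two}) shows that $g(S_n^*)\to0=\Psi(\infty)$. In all other cases $\theta\to0$. Let $\mu$ be a maximizer for $s_\infty$, with $\mu=\mu^*$ if $s_\infty=\infty$. Its span $h$ is positive.

If $\mu$ is the Gauss law, give all summands the law $\mu$. Then $Z\in h\Z$ by assumption, and $\varphi$ is exponentially small for $1\leq|\omega|\leq\pi/h$. Lemma \ref{L2}(ii) and Steps 1 and 2 give $g(S)\to\Psi(s_\infty)$.

Otherwise give all summands the law $\mu_\varepsilon$ from Step 4, with $0\leq\varepsilon\leq C/n$. Write a tilted summand as $X'+V$, where $X'=a_i$ and $V=a_i(\varepsilon)-a_i$ when the $i$th atom occurs. Then $|V|\leq C/n$, and $n\E V=n\varepsilon(\sum_iw_ia_i'(0)+o(1))$ is continuous in $\varepsilon$. With $\eta=n^{-1/4}$ we can therefore choose $\varepsilon$ so that
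\[
t':=t+\eta-n\E V\in na_1+h\Z.
\]
Let $Z'=\sum_iX_i'-t'\in h\Z$, and let $\psi$ be its characteristic function. We have
\[
Z=Z'+\eta+\sum_i(V_i-\E V).
\]
By Hoeffding's inequality, $Z'\leq Z\leq Z'+2\eta$ except with probability $2e^{-c\sqrt n}$. Hence
\[
\E f(Z)\geq e^{-2\theta\eta}\E f(Z')-2e^{-c\sqrt n}.
\]

For $|\omega|\leq1$ we have $\E e^{i\omega(X'+V-\E V)}-\E e^{i\omega X'}=O(\omega^2/n)$. Telescoping gives
\[
|\varphi(\omega)-\psi(\omega)|\leq C(\omega^2+\eta|\omega|)e^{-cn\omega^2}.
\]
So replacing $\varphi$ by $\psi$ changes $vL$ and $vN$ by $o(1)$. The law of $X'$ converges to $\mu$, so Lemma \ref{L2}(ii) applies to $Z'$. Also $\xi=s\Delta(\mu)+O(\theta^p)$ is bounded. Step 1 now gives $v\E f(Z')=vR+h/2+o(1)$. Since $\theta vR$ is bounded, $v(\E f(Z)-R)\geq h/2-o(1)$. By (\ref{main}) and Step 2(b),
\[
g(S)\geq h/2-s\Delta(\mu)-o(1)=\Psi(s_\infty)-o(1).
\]
Together with (i), this proves (ii).
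\end{proof}

\begin{proof}[Proof of Corollary \ref{C1}]
Put $\lambda=\kappa_3/(\sigma^3\sqrt n)$. Taylor expansion of $K$ gives $u=z+O(1/n)$ and $I=z^2/2-\lambda z^3/6+O(1/n)$. Hence
\[
e^{-I}R=1-\Phi(z)+\lambda(z^2-1)\Phi'(z)/6+O(1/n),\qquad e^{-I}/v=(1+o(1))\Phi'(z)/(\sigma\sqrt n).
\]
Since $s\to0$, Theorem \ref{T1}(ii) gives the result.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C2}]
The quantities $A_n$, $D_n$ and $h_{\max}$ are unchanged by the reflection $x\mapsto1-x$. Let $S$ be admissible and, without loss of generality, let $t>0$. Multiply every summand by $1-\varepsilon$. Since $m$ is interior, the moments can be restored by mixing each law with another law with weight $O(\varepsilon)$. As $\varepsilon\to0$, the tail of the new sum at $t$ tends to $\PP(S>t)$. Thus $\PP(S=t)\leq D_n$.

The local limit theorem for a law of span $h_{\max}$ gives the lower bound on $A_n$. For the upper bound on $D_n$, let $0<t-nm_1\leq\sqrt n\log n$. Then $\xi\to0$ and $v=(1+o(1))\sigma\sqrt{2\pi n}$. By (\ref{main}) and (\ref{two}), $|g(S)|\leq h_{\max}/2+o(1)$ uniformly. Two admissible tails therefore differ by at most $(h_{\max}+o(1))/v$. For larger $t$ both tails are $o(1/n)$ by Hoeffding's inequality. Reflection and one-sided limits cover $t\leq nm_1$.
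\end{proof}

\subsection{Proofs of the results in Section \ref{S2}}

\begin{proof}[Proof of Corollary \ref{C3}]
By (\ref{two}), $g(S_n^*)\to0$. Also $vR\geq c/(\theta+n^{-1/2})$. By Theorem \ref{T1}(i), the ratio of the two tails exceeds $1$ by at most $C(\theta+n^{-1/2})(\Psi(s)+o(1))$. This tends to zero uniformly, because $\Psi$ is bounded and $\Psi(\infty)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
We keep the notation of the proof of Theorem \ref{T1}. Fix a small $\varepsilon>0$ and let $s$ be large. Since $s\leq Cn\theta$, Step 1 of that proof gives
\begin{equation}\label{low}
v(L(\varphi)-R)=O(1/s)+o(1)\xi,\qquad vN(\varphi)=1+o(1+\xi),\qquad\theta vR=1+o(1).
\end{equation}

\textbf{Step 1.} For $\mu\in\M$, $|\omega|\geq1$ and any fixed $\varepsilon'>0$,
\begin{equation}\label{res}
c|\omega|^{-1/d-\varepsilon'}\leq\sqrt{1-|\varphi_\mu(\omega)|}+\Delta(\mu)\omega^2.
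\end{equation}
In particular, if $T=O(s^{\gamma-\varepsilon})$ and $\Delta(\mu)=O(1/(sT))$, then $1-|\varphi_\mu(\omega)|\geq cn^{-1+\varepsilon/d}$ for $1\leq|\omega|\leq T$.

\textbf{Proof of Step 1.} Let $\beta$ be an argument of $\varphi_\mu(\omega)$. Then
\[
\int|e^{i\omega x}-e^{i\beta}|^2d\mu\leq C(1-|\varphi_\mu(\omega)|).
\]
Let $\chi_j$ be a fixed polynomial that equals $1$ at $x_j$ and $0$ at the other atoms of $\mu^*$. Apply the $C^2$ bound of Lemma \ref{L1} to $\chi_j(x)(e^{i\omega x}-e^{i\beta})$. With the Cauchy--Schwarz inequality, this bounds each $|e^{i\omega x_j}-e^{i\beta}|$ by a constant times the right-hand side of (\ref{res}). The same bound therefore holds for $\max_j\|y\alpha_j\|$, where $y=|\omega|(1-x_1)/(2\pi)$.

Let $q$ be an integer nearest to $y$, and recall that $\alpha_k=1$. If $q=0$, this maximum is at least $y\geq c$. Otherwise it is at least $\frac12\max_j\|q\alpha_j\|$, and (\ref{dio}) gives (\ref{res}).

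For the second claim take $\varepsilon'=\varepsilon/(2d)$. The left-hand side of (\ref{res}) is at least $cs^{-1/(d+1)+\varepsilon/(2d)}$, while $\Delta(\mu)\omega^2=O(s^{-1/(d+1)-\varepsilon})$. Squaring and using $d\geq1$ and $s\leq Cn$ proves the claim.

\textbf{Step 2.} We have $g_n(t)\leq Cs^{-\gamma+\varepsilon}$.

\textbf{Proof of Step 2.} We may assume that $\xi<\xi_0$. Let $h=s^{-\gamma+\varepsilon}+c_1\xi$, where $c_1\leq1/\xi_0$ is a small constant. At least half of the laws satisfy $\Delta(\mu_i)\leq2\xi/s\leq2h/(c_1s)$. Step 1 with $T=2\pi/h$ shows that Lemma \ref{L2}(i) applies. By (\ref{main}) and (\ref{low}),
\[
g(S)\leq Ch+C/s+o(1)\xi-c\xi,
\]
where $c$ and $C$ do not depend on $c_1$. Choosing $c_1$ small proves the claim.

\textbf{Step 3.} Some identically distributed lattice variables have $g(S)\geq cs^{-\gamma-(d+1)\varepsilon}$.

\textbf{Proof of Step 3.} Let $Q_1=\lceil s^{1/(d+1)+\varepsilon}\rceil$, $Q_2=\lceil s^\varepsilon\rceil$ and $y=(t-nx_1)/(1-x_1)$. Choose $d$ of the $\alpha_j$ that together with $1$ form a rational basis. Apply the pigeonhole principle to these numbers with precision $1/Q_1$, and to $y$ with precision $1/Q_2$. After clearing a fixed denominator, we obtain a positive integer $q\leq CQ_1^dQ_2$ with
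\[
\max_j\|q\alpha_j\|\leq C/Q_1,\qquad\|qy\|\leq C/Q_2.
\]
By (\ref{dio}), $q\geq s^\gamma$ for large $s$.

Put $h_1=(1-x_1)/q$. The lattice $x_1+h_1\Z$ contains $x_1$ and $1$, and it passes within $Ch_1/Q_1$ of every $x_j$. Some $t_1\in nx_1+h_1\Z$ satisfies $|t_1-t|\leq Ch_1/Q_2$. Apply to the lattice the map
\[
x\mapsto\frac t{t_1}\,x\quad\text{if }t_1\geq t,\qquad x\mapsto1-\frac{n-t}{n-t_1}(1-x)\quad\text{if }t_1<t.
\]
This map sends $[0,1]$ into itself and moves its points by at most $Ch_1/(nQ_2)$. The image is a lattice $a+h\Z$ with
\[
t\in na+h\Z,\qquad cs^{-\gamma-(d+1)\varepsilon}\leq h\leq s^{-\gamma}.
\]
Lemma \ref{L3} applies with $\kappa=C/Q_1$ and $\eta=Ch/(nQ_2)$. Give every summand the resulting law $\mu$. Then $Z\in h\Z$ and
\[
\xi=s\Delta(\mu)\leq Ch\left(\frac{sh}{Q_1}+\frac s{nQ_2}\right)\leq Chs^{-\varepsilon}.
\]

We check the hypothesis of Lemma \ref{L2}(ii). Step 1 covers $1\leq|\omega|\leq s^{\gamma-\varepsilon}$. For $s^{\gamma-\varepsilon}\leq|\omega|\leq\pi/h$, two adjacent atoms from Lemma \ref{L3} give
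\[
1-|\varphi_\mu(\omega)|\geq c\kappa(\omega h)^2\geq cs^{-1/(d+1)-(2d+5)\varepsilon}\geq cn^{-3/4}
\]
if $\varepsilon$ is small. Thus the lemma applies. By (\ref{main}) and (\ref{low}),
\[
g(S)\geq(1/2-o(1))h-C/s-C\xi\geq h/3.
\]
Steps 2 and 3 prove part (i).

\textbf{Step 4.} Part (ii) holds.

\textbf{Proof of Step 4.} In this range $s$ has order $n$ and $vR$ has order $1$. For $S_n^*$ we have $\xi=0$. By (\ref{res}), Lemma \ref{L2}(i) applies with $h=n^{-\min(d/2,1)+\varepsilon}$. Hence $|g(S_n^*)|\leq Ch$. For $d\geq2$ and small $\varepsilon$ this is negligible compared with $g_n(t)$. For $d=1$ it is $O(n^{-1/2+\varepsilon})$. Part (i) completes the proof.
\end{proof}

\subsection{Proofs of the results in Section \ref{S3}}

\begin{proof}[Proof of Theorem \ref{T3}]
Constants now depend only on $\Lambda$, and $\varphi_\mu$ denotes the ordinary characteristic function. The inequality $A_n\leq D_n$ is part of Corollary \ref{C2}.

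\textbf{Step 1.} The lower bound on $A_n$ holds.

\textbf{Proof of Step 1.} We use the duality method for positive quadrature of \cite{MNW01}. Let $\ell=1/(8\Lambda n)$ and $h=c/(p\min(\sqrt n,p))$. Let $\rho$ be the image of $w$ under the map that rounds points of $[\ell,1-\ell]$ down to $\ell+h\Z$ and fixes all other points.

For a polynomial $P$ of degree at most $p$, the Markov and Bernstein inequalities in $L^1[0,1]$ (see \cite{DT87}) state that
\[
\int|P'|\leq Cp^2\int|P|,\qquad\int\sqrt{x(1-x)}\,|P'|\leq Cp\int|P|.
\]
If $c$ is small, rounding therefore changes the integrals of $P$ and of $|P|$ by at most
\[
\Lambda h\int_\ell^{1-\ell}|P'|\leq\frac13\int|P|w.
\]
Hence $|\int Pw-\int P\,d\rho|\leq\frac12\int|P|\,d\rho$. By the Hahn--Banach theorem there is a function $\psi$ with $|\psi|\leq1/2$ such that $\mu=(1+\psi)\rho\in\M$.

This law puts mass at most $3/(8n)$ outside the lattice. With probability at least $3/8$, all of $n$ independent samples lie on the lattice and their sum is within $\sqrt n$ of its mean. So the sum has an atom of size at least a constant times $h/\sqrt n$.

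For the upper bound we may assume that $p$ is large, since the Berry--Esseen theorem covers bounded $p$. For every $\mu\in\M$, Taylor's theorem gives
\begin{equation}\label{taylor}
|\varphi_\mu(\omega)-\varphi_w(\omega)|\leq\frac{2|\omega|^{p+1}}{(p+1)!}\leq pe^{-p}\quad\text{for }|\omega|\leq p/10.
\end{equation}

\textbf{Step 2.} There is $0<c_1\leq1/20$ such that, for $\mu\in\M$ and $|\omega|\leq2c_1p^2$,
\[
1-|\varphi_\mu(\omega)|\geq c\min(\omega^2,1,p^2/\omega^2).
\]

\textbf{Proof of Step 2.} For $|\omega|\leq p/10$ this follows from the lower bound on the variance, the bound $w\geq1/\Lambda$, and (\ref{taylor}). For the remaining range, lift $\mu$ and $w$ to even measures $\tilde\mu$ and $\tilde w$ on the circle by $x=\sin^2(y/2)$. They agree on trigonometric polynomials of degree $p$, and the density of $\tilde w$ has order $|\sin y|$.

Let $F\geq0$ be a Jackson kernel of degree less than $p$, with integral $1$ and $F(y)\leq Cp(1+p|y|)^{-6}$ on $[-\pi,\pi]$. For a large constant $M$ and $2M/p\leq y_0\leq1$, consider
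\[
\big(\cos(y-y_0)-\cos(M/p)\big)F(y-y_0).
\]
Its integral against $\tilde w$ is at least $(cM^2-C)y_0/p^2$. It is nonpositive outside $[y_0-M/p,y_0+M/p]$ and at most $CM^2/p$ inside. After fixing $M$, we conclude that $\tilde\mu$ gives this arc mass at least $cy_0/p$.

Let $p/10\leq\omega\leq2c_1p^2$ and $Y=p/(10M\omega)$. If $c_1$ is small, then $4M/p\leq Y\leq1$. Moreover, the phase $\omega\sin^2(y_0/2)$ increases by at least $4\pi$ on $[Y/2,Y]$, with derivative of order $\omega Y$. On each of the arcs with center in $[Y/2,Y]$, the phase is within $1/10$ of its value at the center. Thus, for every $\beta$, a fixed fraction of these centers have $1-\cos(\omega x-\beta)\geq1/2$ on the whole arc. Integrating over the centers gives
\[
\int(1-\cos(\omega x-\beta))\,d\mu\geq\frac p{2M}\cdot cY\cdot\frac Yp\geq\frac{c'p^2}{\omega^2}.
\]
Minimizing over $\beta$ proves the claim.

\textbf{Step 3.} Let $T=\max(p/10,\,c_1p\min(\sqrt n,p))$. For $n\geq4$ and $\mu\in\M$,
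\[
\int_{-T}^T|\varphi_\mu|^{n/2}\leq C/\sqrt n.
\]

\textbf{Proof of Step 3.} For independent $X,X'$ with law $\mu$,
\[
G(\omega)^2:=1-|\varphi_\mu(\omega)|^2=\tfrac12\E|e^{i\omega(X-X')}-1|^2,
\]
so $G$ is even and subadditive. Let $y$ be at most a small constant $y_1$. By Step 2, two points of $\{|\omega|\leq T:G(\omega)\leq y\}$ are at distance at most $Cy$ or at least $p/(Cy)$. This set therefore has measure at most $Cy(1+y\sqrt n)$. Since $|\varphi_\mu|^{n/2}\leq e^{-nG^2/4}$, the region $G\leq y_1$ contributes at most $C/\sqrt n$.

The triangular function on $[-p/10,p/10]$ has a nonnegative Fourier transform. So the integral of $|\varphi_\mu|^2$ against any translate of it is at most the integral against the function itself. The latter is bounded, by (\ref{taylor}) and Plancherel's theorem. Thus $\int_{-T}^T|\varphi_\mu|^2\leq C\sqrt n$, and the region $G>y_1$ contributes at most $C\sqrt n\,(1-y_1^2)^{n/4-1}$.

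\textbf{Step 4.} The upper bound on $D_n$ holds.

\textbf{Proof of Step 4.} The $n$-fold convolution of $w$ is bounded by $C/\sqrt n$. By Esseen's smoothing inequality, its Kolmogorov distance from an admissible sum is at most
\[
C\int_{-T}^T\Big|\prod_i\varphi_{\mu_i}(\omega)-\varphi_w(\omega)^n\Big|\frac{d\omega}{|\omega|}+\frac C{T\sqrt n}.
\]
By (\ref{taylor}) and Step 2, the range $|\omega|\leq p/10$ contributes at most
\[
\frac{Cn}{(p+1)!}\int_0^1\omega^3e^{-cn\omega^2}d\omega+Cne^{-cn}p^2e^{-p}\leq\frac C{pn}.
\]
The remaining range is empty unless $n\geq4$. On it, Step 2 gives
\[
\frac1{|\omega|}\prod_i|\varphi_{\mu_i}(\omega)|^{1/2}\leq\frac{e^{-cnp^2/\omega^2}}{|\omega|}\leq\frac C{p\sqrt n}.
\]
By H\"older's inequality and Step 3, the other factor $\prod_i|\varphi_{\mu_i}|^{1/2}$ has integral at most $C/\sqrt n$. The same bounds apply to $\varphi_w^n$. Hence $D_n\leq C/(pn)+C/(T\sqrt n)$, as required.
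\end{proof}

\end{document}
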